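# Additive complexity for minimax problems with a small outer dimension and many inner blocks

Claude

*Autonomous unpublished manuscript*

We study convex-concave saddle point problems whose objective is an average of $m$ terms. The outer variable has a small dimension $n$, and the objective is merely convex in it. In the inner variable the objective is smooth and strongly concave, with condition number $\kappa$. The known bounds for this class multiply $\sqrt\kappa$ by $n$ or by $\sqrt n$. We give a randomized method that converges linearly and uses $\widetilde O\big(mn+\sqrt{(m+ns)\kappa}\big)$ component gradients, where $s$ is the largest number of terms that share one block of the inner variable. When $s\leqslant m/n$, the dimension no longer multiplies $\sqrt\kappa$. This covers adversarial training in which each of $m\geqslant n$ examples has its own adversary. If in addition $\kappa\geqslant mn^2$, the bound is optimal among randomized methods up to logarithms: the whole minimax problem costs as much as one inner maximization does in the worst case. The coupling between the variables may be nonlinear and nonsmooth, and no Lipschitz constant of the coupling is assumed.

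Keywords: saddle point problems, cutting-plane methods, variance reduction, adversarial training, oracle complexity

## Introduction

Many problems of robust learning and decomposition have the form

$$\min_{x\in\mathcal X}\max_{y}F(x,y),\qquad \mathcal X\subset\mathbb R^n, \tag{1}$$

where $n$ is moderate, $y$ is high-dimensional and $F$ is an average of $m$ terms. If $F$ is smooth in both variables, variance-reduced methods apply directly [Palaniappan, Bach, 2016; Jin, Sidford, Tian, 2022]. If $F$ is only convex in $x$, a linear rate can still be obtained by running a cutting-plane method in $x$ and solving the inner problem at each step [Gladin et al., 2020]. The paper [Gladin, Borodich, 2022] combines Vaidya's method with L-Katyusha in this way. It obtains $\widetilde O(n(m+\sqrt{m\kappa}))$ component gradients and leaves lower bounds as an open task.

The underlying question is how many inner maximizations the minimax problem really costs. The nested scheme pays for $n$ of them. For full gradients, [Fomin, Gasnikov, 2026] recently lowered the factor in front of $\sqrt\kappa$ to $\sqrt n$. They remove it altogether only under strong convexity in the small variable and a bound on the coupling, whose constants then enter the complexity.

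In the applications that motivate (1), the inner variable often splits into blocks that interact only through $x$. In adversarial training every example has its own perturbation [Madry et al., 2017; Sinha, Namkoong, Duchi, 2018]:

$$\min_{x\in\mathcal X}\ g(x)+\frac1m\sum_{i=1}^m\max_{y_i}\big\{f_i(x,y_i)-\bar h_i(y_i)\big\}. \tag{2}$$

Likewise, every scenario of a two-stage stochastic program has its own dual variable. One would like to solve only a few blocks at each cutting-plane step. Uniform sampling does not give a linear rate, because a single block may decide the cut. This block may change from step to step, and its importance becomes apparent only as it is being solved.

The present paper overcomes this difficulty. For (2) with $m\geqslant n$ and per-example condition number $\kappa_0$, the two results above give $mn\sqrt{\kappa_0}$ and $m(n+\sqrt{n\kappa_0})$ gradients, up to logarithms. We obtain $m(n+\sqrt{\kappa_0})$, and we show that $m\sqrt{\kappa_0}$ is necessary. The general bound holds for any block structure, including a single block.

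Several ingredients are borrowed:

- Each round either cuts in $x$ or makes progress in $y$, as in [Fomin, Gasnikov, 2026], which is the closest earlier work.
- Certificates built from cuts appear in [Nemirovski, Onn, Rothblum, 2010], and subproblem accuracy chosen on demand in [de Oliveira, Sagastizábal, 2014].
- Our random weights follow randomized multilevel estimators [Rhee, Glynn, 2015] and precision sampling [Andoni, Krauthgamer, Onak, 2011]. Sampling the terms of a low-dimensional problem goes back at least to [Clarkson, 1995].
- Query points are chosen by continuous exponential weights [Hazan, Agarwal, Kale, 2007].

The new element is a randomized test of one block. It runs inner solves of increasing cost and continues only while they find value that can be put into a cut. The work on all blocks can then be charged to a single cut.

### *Preliminaries*

We write $\|\cdot\|$ for the Euclidean norm and $[t]_+=\max\{t,0\}$. Put $G(x):=\max_yF(x,y)$ and $G_*:=\min_{\mathcal X}G$.

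**Definition 1.** A random pair $(\widehat x,\widehat y)$ is an $(\varepsilon,\sigma)$-saddle point if its gap $G(\widehat x)-\min_{x\in\mathcal X}F(x,\widehat y)$ is at most $\varepsilon$ with probability at least $1-\sigma$.

The gap bounds $G(\widehat x)-G_*$ from above. The notation $\widetilde O(\cdot)$ hides a fixed power of the logarithm of $m$, $n$, $1+\kappa$, $B/\varepsilon$ and $1/\sigma$, where $\kappa$ and $B$ are defined below. We count oracle calls only. Computations with the affine functions already collected are free.

### *Formulation of the problem*

We consider the problem

$$\min_{x\in\mathcal X}\max_{y}\Big[F(x,y)=g(x)+\frac1m\sum_{i=1}^mf_i(x,y)-h(y)\Big]. \tag{3}$$

**Condition 1.**

1. *$\mathcal X\subset\mathbb R^n$ is compact and convex, and has an interior point.*
2. *The functions $g$ and $f_i(\cdot,y)$ are convex and continuous on $\mathcal X$.*
3. *The functions $f_i(x,\cdot)$ are concave and differentiable. Their average $f$ satisfies, for all $x,y,y'$,*
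$$\frac1m\sum_{i=1}^m\|\nabla_yf_i(x,y)-\nabla_yf_i(x,y')\|^2\leqslant 2L\big(f(x,y')+\langle\nabla_yf(x,y'),y-y'\rangle-f(x,y)\big). \tag{4}$$
4. *The function $h$ is proper, closed and convex, and $F(x,\cdot)$ is $\mu$-strongly concave. We put $\kappa:=L/\mu$.*
5. *We are given $y^0\in\operatorname{dom}h$ and $B$ such that $G(x)-F(x',y^0)\leqslant B$ for all $x,x'\in\mathcal X$.*

**Condition 2.** *We are given a splitting $y=(y_1,\dots,y_p)$ and a partition of $\{1,\dots,m\}$ into nonempty sets $I_1,\dots,I_p$ of sizes $m_j\leqslant s$. For $i\in I_j$, the term $f_i$ depends only on $x$ and $y_j$. Moreover, $h(y)=\sum_jh_j(y_j)$, and every $h_j$ is proximal-friendly.*

Remark 1. Inequality (4) is the smoothness condition of [Gladin, Borodich, 2022], written with the sign appropriate for concave functions. It holds if all $f_i(x,\cdot)$ are $L$-smooth. Any problem with a proximal-friendly $h$ satisfies Condition 2 with $p=1$ and $s=m$. Problem (2) has $s=1$.

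The oracles return values and (sub)gradients of $g$ and $f_i$, and values and proximal points of $h_j$. By the minimax theorem, (3) has a saddle point $(x^*,y^*)$. Throughout, $0<\varepsilon\leqslant B$.

Table 1. Computations of $\nabla_yf_i$, up to logarithms. All three methods use $\widetilde O(n)$ subgradients of $g$ and $\widetilde O(mn)$ subgradients of $f_i$ in $x$. The second method is stated for smooth objectives on convex sets and uses full gradients of $f$, which is $(sL/m)$-smooth in $y$.

| Source | Problem (3) | Problem (2) with $m\geqslant n$, $\kappa=m\kappa_0$ |
|---|---|---|
| [Gladin, Borodich, 2022] | $mn+n\sqrt{m\kappa}$ | $mn+mn\sqrt{\kappa_0}$ |
| [Fomin, Gasnikov, 2026] | $mn+\sqrt{mns\kappa}$ | $mn+m\sqrt{n\kappa_0}$ |
| **Theorem 3** | $mn+\sqrt{(m+ns)\kappa}$ | $mn+m\sqrt{\kappa_0}$ |
| **Lower bound, Theorem 4** | $\sqrt{m\kappa}$ | $m\sqrt{\kappa_0}$ |

## Outline of the Approach

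Put $\varphi_j(x,y_j):=\frac1m\sum_{i\in I_j}f_i(x,y_j)-h_j(y_j)$. We treat $g$ as one more block $\varphi_0$, whose variable $y_0$ has dimension zero, and set $m_0:=0$. Then $F=\sum_{j=0}^p\varphi_j$.

**Definition 2.** A *certificate of value $v$* consists of a point $a\in\operatorname{dom}h$ and affine functions $\ell_0,\dots,\ell_p$ such that $\ell_j\leqslant\varphi_j(\cdot,a_j)$ on $\mathcal X$ and $\sum_j\ell_j\equiv v$.

A certificate proves that $\min_xF(x,a)\geqslant v$. It also defines the *residuals* $D_j(x,y_j):=\varphi_j(x,y_j)-\ell_j(x)$. They are convex-concave and satisfy

$$D_j(x,a_j)\geqslant0,\qquad \sum_{j=0}^pD_j(x,y_j)=F(x,y)-v. \tag{5}$$

The inequality in (5) is what allows sampling: a block that is left unsolved can always be credited with zero.

**Lemma 1.** *One value and one subgradient in $x$ of $g$ and of each $f_i$ give a certificate with $G-v\leqslant\Delta_0:=(n+1)B$ on $\mathcal X$.*

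The value $v$ will never decrease, so this bound remains true throughout. We now fix the parameters. Let $\theta_0$ be the largest of the numbers $1,\frac12,\frac14,\dots$ that does not exceed $m/\kappa$, and let $\Delta_*:=\theta_0\varepsilon/24$. Let $T$ be the least of the numbers $2,4,8,\dots$ such that

$$\frac T{10}\geqslant1+n\ln\frac{48T^2\Delta_0}{\Delta_*}. \tag{6}$$

Then $T=\widetilde O(n)$. Finally, put

$$\tau:=\frac1{\mu T},\qquad \zeta:=\frac{\theta_0\Delta_*}{2^{12}T(p+1)^2},\qquad \Gamma:=288\Big(1+\tfrac12\log_2T\Big)+\ln(4p+4).$$

The method works with an estimate $\Delta\in[\Delta_*,\Delta_0]$ of $G_*-v$ and improves the certificate by collecting weighted cuts.

**Definition 3.** A *cut* at $x\in\operatorname{int}\mathcal X$ consists of points $y_j\in\operatorname{dom}h_j$ and weights $\omega_j\in[0,T]$, $0\leqslant j\leqslant p$, such that $\sum_j\omega_jD_j(x,y_j)\geqslant\Delta/48$. Its *penalty* is the function

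$$\Lambda:=\frac{48}\Delta\sum_{j=0}^p\omega_j[\alpha_j]_+,$$

where $\alpha_j$ is the linearization of $D_j(\cdot,y_j)$ at $x$ given by a subgradient.

**Lemma 2.** *The penalty of a cut at $x$ is convex, $\Lambda(x)\geqslant1$, and $0\leqslant\Lambda\leqslant48T\Delta_0/\Delta_*$ on $\mathcal X$. Given $T$ cuts with weights $\omega_{jk}$ and penalties $\Lambda_k$, one can construct, without oracle calls, a certificate of value*

$$v+\frac{\Delta}{48W}\min_{\mathcal X}\sum_{k=1}^T\Lambda_k,\qquad W:=\max_j\sum_{k=1}^T\omega_{jk}.$$

Thus a block may enter a cut with a large weight, provided that this happens rarely. The general scheme is given below. Its two subroutines are described in the section "Solving Saddle-Point Problems".

**Algorithm 1.** General scheme for the problem (3)

1. Build the certificate of Lemma 1. Put $N:=\lceil\log_2(\Delta_0/\Delta_*)\rceil$ and $J:=\lceil960\Gamma+8\ln(2N/\sigma)\rceil$.
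2. For $i=0,\dots,N-1$, update the certificate $J$ times by running an *epoch* with $\Delta=2^{-i}\Delta_0$.
3. *Recover* a point $\widehat x$ from the final certificate and return $(\widehat x,a)$.

**Proposition 1.** *Suppose that an epoch never decreases $v$. Suppose also that, whenever $\Delta/2<G_*-v\leqslant\Delta$, it increases $v$ by at least $\Delta/(480\Gamma)$ with conditional probability at least $1/2$. Then $G_*-v\leqslant\Delta_*$ after step 2 with probability at least $1-\sigma/2$.*

## The methods used

### *Weighted centers of gravity*

**Theorem 1 ([Grünbaum, 1960]; for log-concave densities, [Lovász, Vempala, 2007]).** *Under a log-concave probability density on $\mathbb R^n$, every closed half-space that contains the mean has probability at least $1/e$.*

Given penalties $\Lambda_1,\dots,\Lambda_{k-1}$, the next query point is

$$x_k:=\text{the mean of the density on }\mathcal X\text{ proportional to }\exp(-\Lambda_1-\dots-\Lambda_{k-1}). \tag{7}$$

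This point lies in the interior of $\mathcal X$.

**Lemma 3.** *Let $\Lambda_1,\dots,\Lambda_T$ be convex functions on $\mathbb R^n$ with $\Lambda_k(x_k)\geqslant1$ and $0\leqslant\Lambda_k\leqslant48T\Delta_0/\Delta_*$ on $\mathcal X$. Then $\min_{\mathcal X}\sum_k\Lambda_k\geqslant T/10$.*

### *L-Katyusha on one block*

**Theorem 2 ([Hanzely, Kovalev, Richtarik, 2020]; see also Corollary 1 of [Gladin, Borodich, 2022]).** *Consider maximizing an average of $k$ concave terms minus a convex proximal-friendly function. Let the terms satisfy (4) with constant $L'$, and let their average be $\mu'$-strongly concave. Then L-Katyusha reduces the expected error by a factor $A\geqslant2$ after an expected number $O\big((k+\sqrt{kL'/\mu'})\log(AkL'/\mu')\big)$ of component gradients and proximal steps.*

For a fixed $x$, a center $c$ and a step $\gamma>0$, put

$$Q_j(y;c,\gamma):=D_j(x,y)-\frac{\|y-c\|^2}{2\gamma},\qquad V_j(c,\gamma):=\max_yQ_j(y;c,\gamma).$$

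The value $V_j(c,\gamma)$ is nondecreasing in $\gamma$. Let $\operatorname{Solve}_j(c,\gamma)$ be the output of L-Katyusha on this problem, started at $a_j$. A call is *accurate* if its output $y$ satisfies $Q_j(y;c,\gamma)\geqslant V_j(c,\gamma)-\zeta$. For $j=0$ there is nothing to solve.

**Lemma 4.** *Let $\gamma\leqslant1/\mu$ and $\|c-a_j\|^2/(2\gamma)\leqslant2T\Delta_0$. Then $\operatorname{Solve}_j(c,\gamma)$ can be made accurate with probability $1-\sigma'$ at an expected cost of*

$$\widetilde O\Big(m_j\big(1+\sqrt{L\gamma/m}\big)\log\frac2{\sigma'}\Big)$$

*computations of $\nabla_yf_i$ and proximal steps.*

Problems with small steps are therefore cheap. They also bound the values of the expensive ones.

**Lemma 5.** *For every $z$, $\gamma>0$ and $\theta\in(0,1]$, we have $V_j\big(a_j+\theta(z-a_j),\theta\gamma\big)\geqslant\theta V_j(z,\gamma)$.*

### *Probing a block*

Each block keeps a center $z_j$ in the ball $\mathcal B_j$ of radius $r:=\sqrt{2\Delta/\mu}$ around $a_j$. For $w\in\{1,2,4,\dots,T/2\}$, the procedure $\operatorname{Test}(w)$ checks whether $V_j(z_j,\tau w)$ reaches $\Delta/w$. For $\theta=\theta_0,2\theta_0,\dots,1$ it computes

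$$c:=a_j+\theta(z_j-a_j),\qquad y:=\operatorname{Solve}_j(c,\theta\tau w).$$

It stops and *fails* as soon as $Q_j(y;c,\theta\tau w)<\theta\Delta/w$. If this never happens, it *passes*.

**Algorithm 2.** Probe of block $j$ at the point $x$

1. Draw $\omega_j\in\{1,2,4,\dots,T\}$ so that $\mathbb P(\omega_j\geqslant w)=1/w$ for each $w$ in this set. Put $z_j^+:=z_j$.
2. For $w=1,2,4,\dots,\omega_j$: if $w=T$ or $\operatorname{Test}(w)$ passes, let $z_j^+$ be the projection of $\operatorname{Solve}_j(z_j,\tau w/2)$ onto $\mathcal B_j$, and leave the loop.
3. Among $a_j$ and all outputs of $\operatorname{Solve}_j$ in this probe, let $y_j$ be a point with the largest value of $D_j(x,\cdot)$.
4. Return $\omega_j$, $y_j$, $z_j^+$ and the *score* $Y_j:=\min\{1,\ \omega_jD_j(x,y_j)/\Delta\}\in[0,1]$.

A block with a large residual passes the test at a small $w$, so it makes short steps often. A block with a small residual makes one long step in about $T$ probes. In both cases the step times its probability equals $\tau/2$.

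**Proposition 2.**

*(a) A probe makes $\widetilde O(1)$ calls to $\operatorname{Solve}_j$. Each call satisfies the assumptions of Lemma 4, and its step is at most*

$$\max\big\{m/L,\ \ 2\tau\omega_jY_j,\ \ \tau T\cdot\mathbf 1[\omega_j=T]\big\}.$$

*(b) Suppose that every call is accurate. Then either $Y_j=1$ almost surely, or for every $u\in\mathcal B_j\cap\operatorname{dom}h_j$*

$$\mathbb E\|z_j^+-u\|^2\leqslant\|z_j-u\|^2-\tau\Big(D_j(x,u)-3\Delta\,\mathbb EY_j-\frac{\Delta}{8(p+1)}\Big). \tag{8}$$

## Solving Saddle-Point Problems

### *An epoch*

If the scores have a large sum, they give a cut. If their expected sum is small, (8) shows that the centers move towards $y^*$. The algorithm uses independent probes for these two purposes.

**Algorithm 3.** Epoch with parameter $\Delta$

Put $z:=a$ and $k:=1$. Repeat the following *round* at most $144T$ times.

1. Compute $x_k$ by (7) from the penalties of this epoch.
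2. *First sweep.* Probe the blocks $j=0,1,\dots,p$ at $x_k$ in this order, leaving the centers unchanged. Stop as soon as the sum of the scores reaches $1/48$.
3. If it does, record the cut $(y_j,\omega_j)_j$, where $y_j=a_j$ and $\omega_j=0$ for the blocks not probed. Call its penalty $\Lambda_k$. If $k=T$, return the certificate of Lemma 2. Otherwise increase $k$ by one.
4. If it does not, make a *second sweep*: probe every block at $x_k$ with fresh randomness and put $z_j:=z_j^+$.

If fewer than $T$ cuts have been recorded, return the old certificate.

**Proposition 3.**

*(a) An epoch uses $\widetilde O\big(mn+\sqrt{(m+ns)\kappa}\big)$ computations of $\nabla_yf_i$ and proximal steps in expectation.*

*(b) If every call to $\operatorname{Solve}$ is accurate, the epoch satisfies the assumptions of Proposition 1.*

### *Recovering the outer variable*

Once the certificate is accurate, cheap inner problems suffice to find $\widehat x$. Put $\gamma_0:=\theta_0/\mu\leqslant m/L$.

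**Algorithm 4.** Recovery

For $k=1,\dots,T$:

1. Compute $x_k$ by (7) from the penalties of this algorithm, and compute $y_j:=\operatorname{Solve}_j(a_j,\gamma_0)$ at $x_k$ for all $j$.
2. If $\sum_jQ_j(y_j;a_j,\gamma_0)\leqslant11\Delta_*$, return $\widehat x:=x_k$.
3. Otherwise put $\Lambda_k:=[\alpha]_+/(11\Delta_*)$, where $\alpha$ is the linearization of $F(\cdot,y)-v$ at $x_k$.

If the loop ends without an output, return any point of $\mathcal X$.

**Proposition 4.** *If $G_*-v\leqslant\Delta_*$ and every call is accurate, then $G(\widehat x)-v\leqslant\varepsilon$.*

### *Complexity bounds*

**Theorem 3.** *Under Conditions 1 and 2, Algorithm 1 with the subroutines above returns an $(\varepsilon,\sigma)$-saddle point of (3). In expectation it uses*

$$\widetilde O(n)\ \text{ values and subgradients of }g,$$

$$\widetilde O(mn)\ \text{ values of }f_i,\ h_j\text{ and computations of }\nabla_xf_i\in\partial_xf_i,$$

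$$\widetilde O\Big(mn+\sqrt{(m+ns)\kappa}\Big)\ \text{ computations of }\nabla_yf_i\text{ and proximal steps for }h_j.$$

For $s=m$ the last bound is $\widetilde O(mn+\sqrt{mn\kappa})$, a variance-reduced counterpart of the bound in [Fomin, Gasnikov, 2026]. For $s\leqslant m/n$ it becomes $\widetilde O(mn+\sqrt{m\kappa})$.

**Corollary 1.** *Consider problem (2) with $m\geqslant n$ under items 1, 2 and 5 of Condition 1. Let each $f_i(x,\cdot)$ be concave and $L$-smooth, and let each $\bar h_i$ be proper, closed, convex and proximal-friendly. An $(\varepsilon,\sigma)$-saddle point can be found with the following expected number of oracle calls:*

*(a) $\widetilde O\big(m(n+\sqrt{L/\mu_0})\big)$, if each $f_i(x,\cdot)-\bar h_i$ is $\mu_0$-strongly concave;*

*(b) $\widetilde O\big(m(n+\sqrt{LR^2/\varepsilon})\big)$, without strong concavity, if each $\operatorname{dom}\bar h_i$ lies within distance $R$ of $y_i^0$.*

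The lower bound below adapts the construction of [Woodworth, Srebro, 2016]. We include a proof because here the blocks are known to the method and the queries are unrestricted.

**Theorem 4.** *There are absolute constants $C,c>0$ with the following property. Let $\kappa\geqslant Cm$ and $\varepsilon\leqslant c\sqrt{mL\mu}$. Consider a randomized method that makes at most $c\sqrt{m\kappa}$ queries, each returning the value and both gradients of one $f_i$ at an arbitrary point. Then there is a problem satisfying Conditions 1 and 2, with $s=1$ and $B=L$, on which the gap of its output exceeds $\varepsilon$ with probability at least $3/4$.*

Hence Theorem 3 is optimal up to logarithms whenever $ns\leqslant m$ and $\kappa\geqslant Cmn^2$. The hard problem does not depend on $x$. In this regime, therefore, the minimax problem and a single inner maximization have the same worst-case complexity up to logarithms.

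## Conclusion

We have shown that problem (3) can be solved with $\widetilde O\big(mn+\sqrt{(m+ns)\kappa}\big)$ component gradients, assuming only convexity in the outer variable. With $p$ blocks of equal size, the factor $n$ that the nested scheme places in front of $\sqrt{m\kappa}$ becomes $\sqrt{1+n/p}$. For adversarial training with one adversary per example, $\widetilde O(n)$ passes over the data and the work of $\widetilde O(1)$ complete attacks on it suffice.

The result concerns oracle complexity. The method uses function values and the means (7), whose arithmetic cost we have not analyzed. The constants and logarithmic factors have not been optimized. We also do not prove that the terms $mn$ and $\sqrt{ns\kappa}$ are necessary. In particular, we do not know whether a randomized method can avoid the factor $\sqrt n$ for a single block with general convex coupling.

## References

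*Andoni A., Krauthgamer R., Onak K.* Streaming algorithms via precision sampling // 52nd IEEE Symposium on Foundations of Computer Science. — 2011.

*Clarkson K. L.* Las Vegas algorithms for linear and integer programming when the dimension is small // Journal of the ACM. — 1995. — Vol. 42, No. 2. — P. 488–499.

*de Oliveira W., Sagastizábal C.* Level bundle methods for oracles with on-demand accuracy // Optimization Methods and Software. — 2014. — Vol. 29, No. 6. — P. 1180–1209.

*Fomin I., Gasnikov A. V.* Saddle-point problems with a low-dimensional block do not need accurate inner solves // arXiv:2609.32441. — 2026.

*Gladin E. L., Borodich E. D.* Variance reduction for minimax problems with a small dimension of one of the variables // Computer Research and Modeling. — 2022. — Vol. 14, No. 2. — P. 257–275.

*Gladin E., Kuruzov I., Stonyakin F., Pasechnyuk D., Alkousa M., Gasnikov A.* Solving strongly convex-concave composite saddle point problems with a small dimension of one of the variables // arXiv:2010.02280. — 2020.

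*Grünbaum B.* Partitions of mass-distributions and of convex bodies by hyperplanes // Pacific Journal of Mathematics. — 1960. — Vol. 10, No. 4. — P. 1257–1261.

*Hanzely F., Kovalev D., Richtarik P.* Variance reduced coordinate descent with acceleration: New method with a surprising application to finite-sum problems // 37th International Conference on Machine Learning. — 2020. — P. 4039–4048.

*Hazan E., Agarwal A., Kale S.* Logarithmic regret algorithms for online convex optimization // Machine Learning. — 2007. — Vol. 69. — P. 169–192.

*Jin Y., Sidford A., Tian K.* Sharper rates for separable minimax and finite sum optimization via primal-dual extragradient methods // arXiv:2202.04640. — 2022.

*Lovász L., Vempala S.* The geometry of logconcave functions and sampling algorithms // Random Structures & Algorithms. — 2007. — Vol. 30, No. 3. — P. 307–358.

*Madry A., Makelov A., Schmidt L., Tsipras D., Vladu A.* Towards deep learning models resistant to adversarial attacks // arXiv:1706.06083. — 2017.

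*Nemirovski A., Onn S., Rothblum U. G.* Accuracy certificates for computational problems with convex structure // Mathematics of Operations Research. — 2010. — Vol. 35, No. 1. — P. 52–78.

*Palaniappan B., Bach F.* Stochastic variance reduction methods for saddle-point problems // Advances in Neural Information Processing Systems 29. — 2016. — P. 1416–1424.

*Rhee C.-H., Glynn P. W.* Unbiased estimation with square root convergence for SDE models // Operations Research. — 2015. — Vol. 63, No. 5. — P. 1026–1043.

*Sinha A., Namkoong H., Duchi J.* Certifying some distributional robustness with principled adversarial training // International Conference on Learning Representations. — 2018.

*Woodworth B., Srebro N.* Tight complexity bounds for optimizing composite objectives // Advances in Neural Information Processing Systems 29. — 2016. — arXiv:1605.08003.

## Proofs

### *Proof of Lemma 1*

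Let $x_0$ be the center of gravity of $\mathcal X$, and put $a:=y^0$. Let $\ell_j$ be the linearization of $\varphi_j(\cdot,a_j)$ at $x_0$, and let $\ell:=\sum_j\ell_j$. Then $\ell(x_0)=F(x_0,y^0)$, so $\ell\leqslant G\leqslant\ell(x_0)+B$ on $\mathcal X$.

By the Minkowski–Radon theorem, $x_0-(x-x_0)/n\in\mathcal X$ for every $x\in\mathcal X$. The upper bound on $\ell$ at this point gives $\ell(x)\geqslant\ell(x_0)-nB$. Thus $v:=\min_{\mathcal X}\ell$ satisfies $G-v\leqslant(n+1)B$. It remains to replace $\ell_0$ by $v-\sum_{j\geqslant1}\ell_j$, which does not exceed $\ell_0$ on $\mathcal X$. ∎

### *Proof of Lemma 2*

Put $H_j(x):=\max_yD_j(x,y)$. By (5),

$$H_j\geqslant0,\qquad\sum_jH_j=G-v\leqslant\Delta_0\quad\text{on }\mathcal X. \tag{9}$$

Since $[\alpha_j]_+\leqslant H_j$ on $\mathcal X$, the claims about one penalty follow from Definition 3.

Let $y_{jk}$ and $\alpha_{jk}$ be the points and linearizations of the $k$-th cut. We have $[t]_+=\max_{0\leqslant\beta\leqslant1}\beta t$. The minimax theorem therefore gives numbers $\beta_{jk}\in[0,1]$ with

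$$\min_{\mathcal X}\sum_{j,k}\beta_{jk}\omega_{jk}\alpha_{jk}=\frac\Delta{48}\min_{\mathcal X}\sum_k\Lambda_k.$$

Put $\lambda_{jk}:=\beta_{jk}\omega_{jk}/W$, so that $\sum_k\lambda_{jk}\leqslant1$. Define

$$a_j':=\Big(1-\sum_k\lambda_{jk}\Big)a_j+\sum_k\lambda_{jk}y_{jk},\qquad\ell_j':=\ell_j+\sum_k\lambda_{jk}\alpha_{jk}.$$

Concavity and (5) give $D_j(x,a_j')\geqslant\sum_k\lambda_{jk}\alpha_{jk}(x)$. This means that $\ell'_j\leqslant\varphi_j(\cdot,a'_j)$ on $\mathcal X$. The number $v':=\min_{\mathcal X}\sum_j\ell'_j$ is the claimed value. As before, replace $\ell'_0$ by $v'-\sum_{j\geqslant1}\ell'_j$. ∎

### *Proof of Proposition 1*

Suppose that $G_*-v\leqslant\Delta$ before the $J$ epochs with parameter $\Delta$. Call an epoch good if it starts with $G_*-v\leqslant\Delta/2$ or increases $v$ by at least $\Delta/(480\Gamma)$. Each epoch is good with conditional probability at least $1/2$.

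By the Azuma–Hoeffding inequality, at least $J/4\geqslant240\Gamma$ epochs are good, except with probability $e^{-J/8}\leqslant\sigma/(2N)$. When that many are good, $G_*-v\leqslant\Delta/2$ afterwards. Lemma 1 starts the induction, and a union bound over the $N$ values of $\Delta$ completes it. ∎

### *Proof of Lemma 3*

Let $Z_k:=\int_{\mathcal X}\exp(-\Lambda_1-\dots-\Lambda_k)\,dx$. By convexity, $\Lambda_k\geqslant1$ on a closed half-space containing $x_k$. Theorem 1 and $\Lambda_k\geqslant0$ give

$$Z_k\leqslant\big(1-e^{-1}(1-e^{-1})\big)Z_{k-1}\leqslant e^{-1/5}Z_{k-1}.$$

Hence $Z_T\leqslant e^{-T/5}\operatorname{vol}\mathcal X$.

Let $U:=\sum_k\Lambda_k$ attain its minimum over $\mathcal X$ at $x^\circ$. On $\mathcal X$ we have $0\leqslant U\leqslant A:=48T^2\Delta_0/\Delta_*$. By convexity, $U\leqslant U(x^\circ)+1$ on $x^\circ+(\mathcal X-x^\circ)/A$. Therefore $Z_T\geqslant A^{-n}e^{-U(x^\circ)-1}\operatorname{vol}\mathcal X$. Comparing the two bounds and using (6), we get $U(x^\circ)\geqslant T/5-1-n\ln A\geqslant T/10$. ∎

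### *Proof of Lemma 4*

The smooth part of $\varphi_j$ is the average of the $m_j$ functions $(m_j/m)f_i$, $i\in I_j$. Apply (4) to points that differ only in block $j$. It shows that these functions satisfy (4) with constant $m_jL/m$.

Subtract $\|y-c\|^2/(2\gamma)$ from each of them. Since $\|b+b'\|^2\leqslant2\|b\|^2+2\|b'\|^2$, the new functions satisfy (4) with $L'=2(m_jL/m+1/\gamma)$. Their average is strongly concave with $\mu'=1/\gamma$. Hence

$$m_j+\sqrt{m_jL'/\mu'}=O\big(m_j(1+\sqrt{L\gamma/m})\big),\qquad L'/\mu'\leqslant2(1+\kappa).$$

By (5) and (9), the error at the starting point $a_j$ is at most $(1+2T)\Delta_0$. Use Theorem 2 to reach expected error $\zeta\sigma'$, and apply Markov's inequality. ∎

### *Proof of Lemma 5*

Let $y$ attain $V_j(z,\gamma)$, and put $y_\theta:=a_j+\theta(y-a_j)$. Concavity and (5) give $D_j(x,y_\theta)\geqslant\theta D_j(x,y)$. The distance from $y_\theta$ to $a_j+\theta(z-a_j)$ equals $\theta\|y-z\|$. Thus

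$$Q_j\big(y_\theta;a_j+\theta(z-a_j),\theta\gamma\big)\geqslant\theta D_j(x,y)-\theta\frac{\|y-z\|^2}{2\gamma}=\theta V_j(z,\gamma).\qquad∎$$

### *Proof of Proposition 2*

(a) There are $O(\log T\cdot\log(2/\theta_0))$ calls. Each has a center $c=a_j+\theta(z_j-a_j)$ with $\theta\leqslant1$ and a step $\gamma\in[\theta\tau/2,\tau T]$. Hence $\gamma\leqslant1/\mu$ and $\|c-a_j\|^2/(2\gamma)\leqslant r^2/\tau=2T\Delta$, as Lemma 4 requires. The calls are of three kinds.

- The first call of a test has step $\theta_0\tau w\leqslant\theta_0/\mu\leqslant m/L$.
- A later call of a test has step $\theta\tau w$. It is made only after a point with $D_j\geqslant\theta\Delta/(2w)$ has been found. Since $w\leqslant\omega_j$, this gives $Y_j\geqslant\theta/2$, so the step is at most $2\tau\omega_jY_j$.
- The call that defines $z_j^+$ has step $\tau w/2$. Either $w=\omega_j=T$, or $\operatorname{Test}(w)$ has passed. In the second case a point with $D_j\geqslant\Delta/w$ has been found, so $Y_j=1$.

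(b) Write $V(\gamma):=V_j(z_j,\gamma)$. If $\operatorname{Test}(w)$ fails at some $\theta$, then accuracy and Lemma 5 give $\theta V(\tau w)<\theta\Delta/w+\zeta$. Since $\zeta/\theta_0\leqslant\Delta/(2T)$,

$$\operatorname{Test}(w)\text{ fails}\quad\Longrightarrow\quad V(\tau w)\leqslant\frac{3\Delta}{2w}. \tag{10}$$

If $V(\tau/2)>3\Delta$, then (10) shows that $\operatorname{Test}(1)$ always passes, and $Y_j=1$ almost surely. So assume that $V(\tau/2)\leqslant3\Delta$.

Fix the random bits of all potential calls to $\operatorname{Solve}_j$. They are independent of $\omega_j$. Let $w_*$ be the value of $w$ at which the loop would end if $\omega_j$ were $T$. The center is updated exactly when $\omega_j\geqslant w_*$, which has probability $1/w_*$. On this event, $z_j^+$ does not depend on $\omega_j$.

Put $\gamma:=\tau w_*/2$. We have $V(\gamma)\leqslant3\Delta/w_*$: by assumption if $w_*=1$, and by (10) with $w=w_*/2$ otherwise. We claim that

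$$V(\gamma)\leqslant3\Delta\,\mathbb E_{\omega_j}Y_j+\zeta. \tag{11}$$

If $w_*<T$, then $Y_j=1$ whenever $\omega_j\geqslant w_*$, and (11) follows. If $w_*=T$, then on the event $\omega_j=T$ the last call finds a point with $D_j\geqslant V(\gamma)-\zeta$. Since $T(V(\gamma)-\zeta)/\Delta\leqslant3$, on this event $Y_j\geqslant T(V(\gamma)-\zeta)/(3\Delta)$. The event has probability $1/T$, so (11) holds again.

Let $y^\circ$ be the exact maximizer of $Q_j(\cdot;z_j,\gamma)$, and let $\widetilde y$ be the computed one. This function is $(1/\gamma)$-strongly concave, so

$$\|y^\circ-u\|^2\leqslant\|z_j-u\|^2-2\gamma\big(D_j(x,u)-V(\gamma)\big),\qquad\|\widetilde y-y^\circ\|\leqslant\sqrt{2\gamma\zeta}.$$

The projection onto $\mathcal B_j$ is nonexpansive and fixes $u$, and $\mathcal B_j$ has diameter $2r$. Hence an updated center satisfies $\|z_j^+-u\|^2\leqslant\|y^\circ-u\|^2+4r\sqrt{2\gamma\zeta}$. Average over $\omega_j$, using $2\gamma/w_*=\tau$ and $r^2=2\tau T\Delta$:

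$$\mathbb E_{\omega_j}\|z_j^+-u\|^2\leqslant\|z_j-u\|^2-\tau\big(D_j(x,u)-V(\gamma)\big)+4\tau\sqrt{2T\Delta\zeta}.$$

The choice of $\zeta$ gives $\zeta+4\sqrt{2T\Delta\zeta}\leqslant\Delta/(8(p+1))$. Substitute (11) and average over the remaining random bits to obtain (8). ∎

### *Proof of Proposition 3*

Condition on the history before a round. Imagine that the first sweep is continued through all blocks. This does not change whether a cut is found. The scores $Y_0,\dots,Y_p$ are then independent, and they have the same distribution as the scores of a second sweep. Put

$$M:=\sum_j\mathbb EY_j,\qquad q:=\mathbb P\Big(\sum_jY_j<\frac1{48}\Big).$$

Thus $q$ is the probability that a second sweep is made. For $Y\in[0,1]$ we have $e^{-Y}\leqslant1-Y/2$. Markov's inequality for $e^{-\sum_j Y_j}$ gives $q\leqslant e^{1/48-M/2}$. Together with $q\ln(1/q)\leqslant1-q$, this yields

$$qM\leqslant\frac q{24}+2(1-q)\leqslant2. \tag{12}$$

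(a) By Lemma 4, Proposition 2(a) and $L\tau=\kappa/T$, the expected cost of a sweep is, up to logarithmic factors, at most

$$m+\sqrt{\frac{\kappa}{mT}}\ \mathbb E\sum_{j\text{ probed}}m_j\Big(\sqrt{\omega_jY_j}+\sqrt T\,\mathbf 1[\omega_j=T]\Big).$$

Since $\mathbb P(\omega_j=T)=1/T$, the indicators contribute at most $\sqrt{m\kappa}/T$. Next, $\mathbb E\omega_j=1+\frac12\log_2T$ and $\sum_jm_j^2\leqslant sm$. The Cauchy–Schwarz inequality gives

$$\mathbb E\sum_{j\text{ probed}}m_j\sqrt{\omega_jY_j}\leqslant\sqrt{sm\big(1+\tfrac12\log_2T\big)}\ \Big(\mathbb E\sum_{j\text{ probed}}Y_j\Big)^{1/2}.$$

In the first sweep the last sum is below $2$, because of the stopping rule. In the second sweep its expectation is $M$. That sweep is made with probability $q$, independently of its own random bits, and $q\sqrt M\leqslant\sqrt2$ by (12). The expected cost of a round is therefore

$$\widetilde O\Big(m+\sqrt{\frac{s\kappa}T}+\frac{\sqrt{m\kappa}}T\Big).$$

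Multiplying by $144T$ and using $T=\widetilde O(n)$ proves (a). This argument does not require the calls to be accurate.

(b) Penalties are nonnegative, so Lemma 2 never decreases $v$. Let $\Delta/2<G_*-v\leqslant\Delta$. Strong concavity and $F(x^*,a)\geqslant v$ give

$$\frac\mu2\|a-y^*\|^2\leqslant G_*-F(x^*,a)\leqslant\Delta.$$

Hence $y_j^*\in\mathcal B_j$ for all $j$, and the potential $\Phi:=\|z-y^*\|^2/(\tau\Delta)$ is initially at most $2T$. Moreover, for every $x\in\mathcal X$,

$$\sum_jD_j(x,y_j^*)=F(x,y^*)-v\geqslant G_*-v>\Delta/2.$$

If $q>0$, no score equals $1$ almost surely, so (8) holds for all blocks. Summing it with $u=y^*_j$ shows that a second sweep decreases $\Phi$ by at least $3/8-3M$ in expectation.

Let $N_{\rm cut}$ be the number of cuts recorded so far. By (12), the expected decrease of $\Phi-7N_{\rm cut}$ in one round is at least

$$q\Big(\frac38-3M\Big)+7(1-q)\geqslant\frac q4+(1-q)\geqslant\frac14.$$

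This also holds when $q=0$. The quantity $\Phi-7N_{\rm cut}$ starts at no more than $2T$ and is never below $-7T$. By optional stopping, the expected number of rounds is at most $36T$. The epoch therefore ends with fewer than $T$ cuts with probability at most $1/4$.

It remains to bound $W$. The total weight of block $j$ in the recorded cuts is at most a sum of $144T$ independent copies of $\omega_j$, one for each possible first sweep. Since $\omega_j\leqslant T$, we have $\mathbb Ee^{\omega_j/T}\leqslant e^{2\mathbb E\omega_j/T}$. The sum exceeds $\Gamma T$ with probability at most

$$e^{288\,\mathbb E\omega_j-\Gamma}=\frac1{4(p+1)}.$$

Consequently, with probability at least $1/2$ the epoch records $T$ cuts and $W\leqslant\Gamma T$. By Lemmas 2 and 3, the value then increases by at least $\frac{\Delta}{48\Gamma T}\cdot\frac T{10}=\frac\Delta{480\Gamma}$. ∎

### *Proof of Proposition 4*

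Suppose that the stopping test fails $T$ times. Each penalty satisfies $\Lambda_k(x_k)\geqslant1$, and $0\leqslant\Lambda_k\leqslant(G-v)/(11\Delta_*)$ on $\mathcal X$. In particular, $\sum_k\Lambda_k(x^*)\leqslant T/11$, which contradicts Lemma 3. So the test succeeds at some point $\widehat x$. Since $(p+1)\zeta\leqslant\Delta_*$,

$$\max_y\Big\{F(\widehat x,y)-v-\frac{\|y-a\|^2}{2\gamma_0}\Big\}\leqslant12\Delta_*. \tag{13}$$

Let $\bar y$ maximize $F(\widehat x,\cdot)$. Put $t:=\theta_0/(1+\theta_0)$, so that $\mu(1-t)=t/\gamma_0$. Strong concavity and $F(\widehat x,a)\geqslant v$ give

$$F\big(\widehat x,a+t(\bar y-a)\big)-v\geqslant t\big(G(\widehat x)-v\big)+\frac{t^2\|\bar y-a\|^2}{2\gamma_0}.$$

Together with (13), this yields $G(\widehat x)-v\leqslant12\Delta_*/t\leqslant24\Delta_*/\theta_0=\varepsilon$. ∎

### *Proof of Theorem 3*

There are $NJ=\widetilde O(1)$ epochs. Each block is therefore passed to $\operatorname{Solve}$ at most $\widetilde O(n)$ times, whatever the random choices are. Choose $\sigma'$ in Lemma 4 so that all calls are accurate with probability at least $1-\sigma/2$.

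Consider an idealized run in which every inaccurate output is replaced by the exact maximizer. Propositions 3(b), 1 and 4 apply to this run. With probability at least $1-\sigma/2$ it ends with

$$G(\widehat x)-\min_{x\in\mathcal X}F(x,a)\leqslant G(\widehat x)-v\leqslant\varepsilon.$$

The actual run coincides with the idealized one with probability at least $1-\sigma/2$. This proves correctness.

Each call to $\operatorname{Solve}_j$ and each probe need $O(1)$ values of $\varphi_j$. Each of the $\widetilde O(n)$ penalties needs at most one subgradient in $x$ of $g$ and of every $f_i$. This gives the first two bounds. The third follows from Proposition 3(a), because Algorithm 4 costs $\widetilde O(mT)$ by Lemma 4 and $\gamma_0\leqslant m/L$. ∎

### *Proof of Corollary 1*

In case (a), apply Theorem 3 with $h_i=\bar h_i/m$, $s=1$ and $\mu=\mu_0/m$.

In case (b), add $\frac{\varepsilon}{2R^2}\|y_i-y_i^0\|^2$ to each $\bar h_i$. This lowers $F$ by at most $\varepsilon/2$ on its domain and preserves the bound $B$. Now apply (a) with $\mu_0=\varepsilon/R^2$ and accuracy $\varepsilon/2$. ∎

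### *Proof of Theorem 4*

*One block.* Let $K\geqslant1$ be an integer, let $\delta:=1/(4K)$, and let $u_1,\dots,u_K\in\mathbb R^d$ be orthonormal. Put $\xi_0:=1$ and $\xi_k:=\langle u_k,y\rangle$, and define

$$\chi(y):=\sum_{k=1}^K[\xi_{k-1}-\xi_k-\delta]_+^2,\qquad\rho(y):=5(\|y\|^2-K),\qquad\psi:=\chi+K\,b\Big(\frac{\rho-\chi}K\Big),$$

where $b(t):=\int_0^t\min\{1,[t']_+\}\,dt'$. The function $\psi$ is a convex nondecreasing function of the pair $(\chi,\rho)$, so it is convex. Also $\psi\geqslant\chi\geqslant0$, $\psi(0)\leqslant1$ and $\psi(\sum_ku_k)=0$.

The function $\chi$ is $8$-smooth and satisfies $\chi\leqslant2+4\|y\|^2$. For $\|y\|^2\geqslant8K$ we thus have $\rho-\chi\geqslant K$, so $\psi=\rho-K/2$ and $\nabla\psi=\nabla\rho$ there. For $\|y\|^2\leqslant9K$, both $\nabla\chi$ and $\nabla\rho$ have norm $O(\sqrt K)$. The formula $\nabla\psi=(1-b')\nabla\chi+b'\nabla\rho$ now shows that $\psi$ is $C_0$-smooth for an absolute constant $C_0\geqslant1$.

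*The problem.* Put $C:=4C_0$ and $K:=\lfloor\sqrt{\kappa/(Cm)}\rfloor\geqslant1$. Build $\psi_1,\dots,\psi_m$ from independent, uniformly random orthonormal systems $(u_{j,k})_k$. Let

$$g:=0,\qquad f_j(x,y):=-\frac L{C_0}\psi_j(y_j),\qquad h_j(y_j):=\frac\mu2\|y_j\|^2,\qquad y^0:=0.$$

Conditions 1 and 2 hold with $s=1$ and $B=L$.

The minimum of $-\varphi_j$ is at most $\mu K/2$. If $\|y_j\|^2\geqslant8K$, then $-\varphi_j\geqslant\mu K$. If $\xi_K\leqslant\delta/2$, then the $K$ arguments of $[\cdot]_+$ sum to at least $1/2$. In that case $\chi\geqslant1/(4K)$, and again $-\varphi_j\geqslant L/(CmK)\geqslant\mu K$. In either case block $j$ contributes at least $\mu K/2$ to the gap.

*The queries.* Fix the random bits of the method, and regard its output as one more query to every block. Consider a modified oracle that answers the $t$-th query to a block using only the terms $k\leqslant t$ of $\chi$. Under this oracle, the $t$-th query $y$ to block $j$ depends only on $u_{j,1},\dots,u_{j,t-1}$ and on the other blocks.

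Given these data, each $u_{j,k}$ with $t\leqslant k\leqslant K$ is uniform on the unit sphere of a subspace of dimension at least $d-K$. If $\|y\|^2<8K$, Chebyshev's inequality gives

$$\mathbb P\big(|\langle u_{j,k},y\rangle|>\delta/2\big)\leqslant\frac{32K}{\delta^2(d-K)}.$$

There are at most $mK^2$ triples $(j,t,k)$. For large $d$, with probability at least $3/4$ none of these events occurs. Then the omitted terms and their gradients vanish at all queries with $\|y\|^2<8K$. At the other queries both oracles return the value and gradient of $\rho-K/2$. So the modified run is the true run.

If the method makes at most $mK/2$ queries, at least $m/2$ blocks receive fewer than $K$ of them. In each such block the output satisfies $\|y_j\|^2\geqslant8K$ or $\xi_K\leqslant\delta/2$. The gap is therefore at least $m\mu K/4$. Since $K\geqslant\frac12\sqrt{\kappa/(Cm)}$, the claim holds with $c:=1/(17\sqrt{C_0})$ on average over the orthonormal systems. Hence it holds for some fixed choice of them. ∎
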